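\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\Hinf}{\mathbf{H}_\infty}
\newcommand{\Htwo}{\mathbf{H}_2}
\newcommand{\Pa}{\mathcal{P}_a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Nearly doubly-hard factorization of bounded measurable\\
positive-negative IQC multipliers, with sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

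\begin{document}
\maketitle

\begin{abstract}
Carrasco and Seiler showed that a $J$-spectral factorization of a rational
positive-negative multiplier is doubly-hard: it turns both the Integral
Quadratic Constraint (IQC) and the strict inverse-graph IQC into truncated
time-domain conditions. The IQC theorem, however, admits all bounded
measurable multipliers, and these need not have a bounded $J$-spectral factor.
We prove that, for every $\delta>0$, every bounded measurable positive-negative
multiplier has an exact factorization through a stable filter with finitely
many outputs, such that truncation preserves the first constraint and reduces
the margin of the second by at most $\delta$. Over multipliers with
$\|\Pi\|_\infty\le1$, $\Pi_{11}\ge aI$ and $\Pi_{22}\le-aI$, where $0<a<1$, the
worst-case squared gain needed for the filter has exact order
$\delta^{-\arccos a/\arcsin a}$ as $\delta\to0$. The value $\delta=0$ is
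impossible for some continuous multipliers. As a consequence, graph separation
with a stable filter gives an IQC stability theorem without homotopy for two
bounded causal nonlinear systems and any bounded measurable multiplier with
$\Pi_{11}\ge0$ and $\Pi_{22}\le0$.
\end{abstract}

\section{Motivation}

The IQC theorem of \citet{MR97} deduces stability from infinite-horizon
inequalities and a homotopy. Its multiplier $\Pi$ may be any bounded measurable
Hermitian-valued function of frequency. Graph separation
\citep{Safonov80,Teel96} needs no homotopy, but its inequalities must hold on
every finite horizon. To pass from the first theory to the second, one writes
$\Pi=\Psi^\sim M\Psi$ with a stable filter $\Psi$ and truncates the filtered
signals. Whether the inequalities survive depends on the choice of $\Psi$.

For rational multipliers this passage is well understood. Building on
\citet{Goh96}, \citet{Megretski10}, \citet{VS13} and \citet{Seiler15},
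\citet{CS17} called a factorization \emph{doubly-hard} when the inequalities for
both systems in the loop survive truncation. They proved that $J$-spectral
factorizations of rational positive-negative multipliers have this property.
\citet{SV18} treated general rational multipliers, when one system is linear and
time-invariant (LTI), by adding a terminal cost. In the opposite direction,
\citet{Khong22} recovered the hard IQC theorem from the soft theory.
Doubly-hard factorizations of constant multipliers have recently been applied to
scaled graphs \citep{BKAD26}.

The proofs of \citet{CS17} and \citet{SV18} rest on a factor that is stable and
has a stable inverse. Beyond the rational class, such a factor exists for
uniformly definite functions but can fail to exist for indefinite ones, even
when the associated Toeplitz operator is invertible \citep{MS08}. Rational
approximation does not remove the difficulty. A multiplier with a jump, or with a
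delay term that keeps oscillating at high frequency, lies at positive distance
from all rational multipliers.

This paper removes the rationality assumption and determines the price of doing
so. We write $\Pi$ as a signed sum of positive definite multipliers $I+t_k\Pi$
and stack their ordinary spectral factors. The effect of truncation is then
governed by a scalar approximation problem that does not involve $\Pi$. There are
two main results.
\begin{itemize}
\item Every bounded measurable positive-negative multiplier has a stable
factorization that is doubly-hard up to a prescribed loss $\delta>0$ in the
strictness margin (Theorem~\ref{thm:main}). If $\|\Pi\|_\infty\le1$ and the
diagonal blocks are definite with constant $a\in(0,1)$, the squared gain of the
filter is $O(\delta^{-p})$ with $p=\arccos a/\arcsin a$. The implied constant
depends only on $a$.
\item For every such $a$ the order $\delta^{-p}$ is optimal in the worst case,
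among stable factorizations with any number of rows. Moreover, some continuous
positive-negative multipliers have no doubly-hard factorization
(Theorem~\ref{thm:lower}).
\end{itemize}
The literal extension of the rational result is therefore false, but the version
needed for stability analysis holds without any regularity of the multiplier. We
are not aware of an earlier result of either kind.

Sections~\ref{sec:iqc} and~\ref{sec:hard} collect definitions and known results.
Section~\ref{sec:main} constructs the factorization. Section~\ref{sec:lower}
proves the lower bounds and compares the construction with $J$-spectral
factorization. Section~\ref{sec:stab} draws the consequences for stability, and
Section~\ref{sec:conc} concludes. Two technical lemmas are proved in the
appendices.

\section{IQC theorem}\label{sec:iqc}

Signals are real, and signals on $[0,\infty)$ are extended by zero to $\R$. The
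inner product and norm are those of $\Lt(\R)$. We write
$x_T=x\one_{(-\infty,T]}$ and $\|x\|_T=\|x_T\|$, and $(v,w)$ denotes the column
with entries $v$ and $w$. An operator is \emph{bounded} if
$\|\Delta u\|\le\gamma\|u\|$ for some $\gamma$ and all $u\in\Lt[0,\infty)$. The
space $\Hinf$ consists of the bounded analytic matrix functions on the open right
half-plane with $F(\bar s)=\overline{F(s)}$. They act as causal time-invariant
operators on $\Lt(\R)$, and $F^\sim(j\omega)=F(j\omega)^*$.

A \emph{multiplier} is a bounded measurable Hermitian-valued function $\Pi$ on
$j\R$ with $\Pi(-j\omega)=\overline{\Pi(j\omega)}$. The symmetry is no restriction
for real signals. We identify $\Pi$ with the self-adjoint operator on $\Lt(\R)$
that multiplies Fourier transforms by $\Pi(j\omega)$. Inequalities between
multipliers hold almost everywhere.

\begin{definition}
Let $\Pi$ be a multiplier of size $m+l$. A bounded causal operator
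$\Delta_1:\Le^m[0,\infty)\to\Le^l[0,\infty)$ \emph{satisfies the IQC} defined by
$\Pi$ if
\[
\ip{x}{\Pi x}\ge0\qquad\text{for } x=(u,\Delta_1u),\quad u\in\Lt^m[0,\infty).
\]
A bounded causal operator $\Delta_2:\Le^l[0,\infty)\to\Le^m[0,\infty)$
\emph{satisfies the inverse-graph IQC with margin} $\epsilon>0$ if
\[
\ip{x}{\Pi x}\le-\epsilon\|u\|^2\qquad\text{for } x=(\Delta_2u,u),\quad
u\in\Lt^l[0,\infty).
\]
\end{definition}

The feedback interconnection of $\Delta_1$ and $\Delta_2$ is
\begin{equation}\label{eq:loop}
u_1=r_1+\Delta_2u_2,\qquad u_2=r_2+\Delta_1u_1 .
\end{equation}
It is \emph{well-posed} if these equations define a causal map
$(r_1,r_2)\mapsto(u_1,u_2)$ on $\Le[0,\infty)$, and \emph{stable} if this map is
also bounded.

\begin{theorem}[\citealp{MR97}]\label{thm:MR}
Let $G\in\mathbf{RH}_\infty^{m\times l}$, let $\Delta$ be bounded and causal, and
let $\Pi$ be a multiplier. Suppose that $G$ satisfies the inverse-graph IQC with
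some margin $\epsilon>0$. Suppose also that, for each $\tau\in[0,1]$, the operator
$\tau\Delta$ satisfies the IQC and its interconnection with $G$ is well-posed. Then
the interconnection of $\Delta$ and $G$ is stable.
\end{theorem}

Let $\Pi_{11}$ and $\Pi_{22}$ be the diagonal blocks of $\Pi$, of sizes $m$ and $l$.
The multiplier is \emph{positive-negative} if $\Pi_{11}$ and $-\Pi_{22}$ are
uniformly positive definite. After multiplication by a positive constant, every
such multiplier belongs, for some $a\in(0,1)$, to the class
\[
\Pa=\{\Pi:\ \|\Pi\|_\infty\le1,\ \ \Pi_{11}\ge aI_m,\ \ \Pi_{22}\le-aI_l\}.
\]
For $\Pi\in\Pa$ and $x=(v,w)$ we have
$\ip{x}{\Pi x}\ge a\|v\|^2-2\|v\|\|w\|-\|w\|^2$, and there is a symmetric upper
bound. Hence
\begin{equation}\label{eq:gain}
\ip{x}{\Pi x}\le0\ \Rightarrow\ \|v\|\le\tfrac3a\|w\|,
\qquad
\ip{x}{\Pi x}\ge0\ \Rightarrow\ \|w\|\le\tfrac3a\|v\|.
\end{equation}
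Throughout, $a\in(0,1)$, the symbol $C_a$ denotes constants that depend only on
$a$, and
\[
p=\frac{\arccos a}{\arcsin a},\qquad E_a=[-1,-a]\cup[a,1].
\]

\section{Hard and doubly-hard factorizations}\label{sec:hard}

A \emph{factorization} of $\Pi$ is a pair $(\Psi,M)$ with $\Pi=\Psi^\sim M\Psi$,
where $\Psi\in\Hinf$ has finitely many rows and $M$ is a constant real symmetric
matrix. Its \emph{size} and its \emph{truncated form} are
\[
\size(\Psi,M)=\|M\|\,\|\Psi\|_\infty^2,\qquad
q_T(x,y)=\int_{-\infty}^T(\Psi x)^\top M(\Psi y)\,dt .
\]
If $M$ is diagonal with entries $\pm1$, the size is the squared gain of the filter.
We abbreviate $q_T(x,x)$ to $q_T[x]$, and similarly for other bilinear forms; thus
$q_T[v,w]$ is the value of the quadratic form at the signal $(v,w)$. By causality,
\begin{equation}\label{eq:qbound}
|q_T(x,y)|\le\size(\Psi,M)\,\|x\|_T\|y\|_T .
\end{equation}
For $x\in\Lt$ we have $q_T[x]\to\ip{x}{\Pi x}$ as $T\to\infty$. The following
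definition concerns finite $T$.

\begin{definition}[$\delta$-doubly-hard factorization]\label{def:dh}
Let $\delta\ge0$. A factorization of $\Pi$ is \emph{$\delta$-doubly-hard} if the
following hold for all $T>0$ and all $u\in\Le[0,\infty)$ of the appropriate
dimension.
\begin{enumerate}
\item[(1)] $q_T[u,\Delta_1u]\ge0$ for every $\Delta_1$ that satisfies the IQC.
\item[(2)] $q_T[\Delta_2u,u]\le-(\epsilon-\delta)\|u\|_T^2$ for every $\epsilon>0$
and every $\Delta_2$ that satisfies the inverse-graph IQC with margin $\epsilon$.
\end{enumerate}
\end{definition}

Condition (1) says that the factorization is hard. The case $\delta=0$ is the
\emph{doubly-hard} factorization of \citet[Definition~3]{CS17}. For a stability
proof, any $\delta<\epsilon$ is enough.

\begin{theorem}[{\citealp[Theorem~2]{CS17}}]\label{thm:CS}
If $\Pi$ is rational and positive-negative, then each factorization of $\Pi$ with
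$\Psi,\Psi^{-1}\in\mathbf{RH}_\infty$ is doubly-hard.
\end{theorem}

The only existence result that we use is the classical spectral factorization
theorem \citep{WM57,RR85}: \emph{if $W$ is a multiplier and $W\ge cI$ for some
$c>0$, then $W=F^\sim F$ with $F,F^{-1}\in\Hinf$.} The complex factor is unique up
to a constant unitary matrix on the left, and normalizing $F(1)$ to be positive
definite gives the required real symmetry. If $W$ is rational, so is $F$
\citep{Youla61}.

\section{Nearly doubly-hard IQC factorization}\label{sec:main}

We first describe an ideal truncated form that needs no filter. Given a multiplier
$W$ and a time $T$, write
\[
W=\begin{bmatrix}A&H^*\\H&D\end{bmatrix}\quad\text{on}\quad
\Lt(-\infty,T]\oplus\Lt[T,\infty).
\]
Suppose that $D$ is invertible; by time invariance this does not depend on $T$. For
a signal with $x_T\in\Lt$, the \emph{stationary extension} of $x$ from time $T$ is
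$x^\circ=x_T-D^{-1}Hx_T$. It is the unique signal in $\Lt$ that agrees with $x$ up
to time $T$ and for which $Wx^\circ$ vanishes after time $T$. Define
\begin{equation}\label{eq:Q}
Q_T^W(x,y)=\ip{Wx^\circ}{y_T}=\ip{(A-H^*D^{-1}H)x_T}{y_T}.
\end{equation}
For every $f\in\Lt[T,\infty)$ we then have
\begin{equation}\label{eq:square}
\ip{x^\circ+f}{W(x^\circ+f)}=Q^W_T[x]+\ip{f}{Wf}.
\end{equation}
We write $Q_T$ for $Q_T^\Pi$. The next lemma is the game argument of
\citet{Megretski10}, \citet{Seiler15} and \citet{CS17}, stated without a state space.

\begin{lemma}\label{lem:game}
Let $W=\Pi\in\Pa$. Then the spectrum of $D$ lies in $E_a$, and
$|Q_T(x,y)|\le\frac2a\|x\|_T\|y\|_T$. Moreover, for $T>0$ and $u\in\Le[0,\infty)$:
\begin{enumerate}
\item[(i)] if $\Delta_1$ satisfies the IQC, then $Q_T[u,\Delta_1u]\ge0$;
\item[(ii)] if $\Delta_2$ satisfies the inverse-graph IQC with margin $\epsilon$,
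then $Q_T[\Delta_2u,u]\le-\epsilon\|u\|_T^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f=(v,w)\in\Lt[T,\infty)$ the cross terms cancel in
\[
\ip{(v,-w)}{Df}=\ip{v}{\Pi_{11}v}-\ip{w}{\Pi_{22}w}\ge a\|f\|^2 .
\]
Thus $a\|f\|\le\|Df\|\le\|f\|$. Since $D$ is self-adjoint, its spectrum lies in
$E_a$. The bound on $Q_T$ follows from $\|A\|\le1$ and $\|H\|\le1$.

For (i), let $x=(u,\Delta_1u)$ and $x^\circ=(v^\circ,w^\circ)$. By causality,
$(v^\circ,\Delta_1v^\circ)=x^\circ+(0,f)$ with $f\in\Lt[T,\infty)$. The IQC for the
input $v^\circ$ and \eqref{eq:square} give
$0\le Q_T[x]+\ip{f}{\Pi_{22}f}\le Q_T[x]$.

For (ii), let $x=(\Delta_2u,u)$. Now $(\Delta_2w^\circ,w^\circ)=x^\circ+(f,0)$ with
$f\in\Lt[T,\infty)$, so
\[
Q_T[x]\le Q_T[x]+\ip{f}{\Pi_{11}f}\le-\epsilon\|w^\circ\|^2
\le-\epsilon\|u\|_T^2.\qedhere
\]
\end{proof}

A stably invertible filter realizes the ideal form exactly.

\begin{lemma}\label{lem:outer}
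Let $(F,M)$ be a factorization of a multiplier $W$ whose block $D$ is invertible. If
$F^{-1}\in\Hinf$, then the truncated form of $(F,M)$ is $Q_T^W$.
\end{lemma}

\begin{proof}
Put $z=(Fx)_T$. The signal $F^{-1}z$ agrees with $x$ up to time $T$. Also
$WF^{-1}z=F^\sim Mz$ vanishes after time $T$, because $F^\sim$ is anticausal. Hence
$x^\circ=F^{-1}z$, and $Q_T^W[x]=\ip{x^\circ}{Wx^\circ}=\ip{z}{Mz}$.
\end{proof}

The spectral factorization theorem makes Lemma~\ref{lem:outer} available for each of
the multipliers $I+t\Pi$ with $|t|<1$. The next lemma provides the weights with which
to combine them.

\begin{lemma}\label{lem:scalar}
For each $\eta\in(0,1]$ there are $n\le C_a(1+\log(1/\eta))^2$ nonzero real numbers
$c_k$ and points $t_k\in(-1,1)$ such that
\begin{equation}\label{eq:moments}
\sum_{k=1}^nc_k=0,\qquad\sum_{k=1}^nc_kt_k=1,\qquad
\sum_{k=1}^n|c_k|\le C_a\eta^{-p},
\end{equation}
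and the function $r(x)=\sum_{k=1}^n c_kt_k^2/(1+t_kx)$ satisfies
\begin{equation}\label{eq:onesided}
0\le\frac1x-r(x)\le\eta\qquad\text{for all }x\in E_a .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Pi\in\Pa$, not necessarily rational or continuous.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1]$, the multiplier $\Pi$ has a $\delta$-doubly-hard
factorization $(\Psi,M)$ in which $M$ is diagonal with entries $\pm1$ and
\[
\size(\Psi,M)\le C_a\,\delta^{-p}.
\]
The filter $\Psi$ has at most $C_a(m+l)(1+\log(1/\delta))^2$ rows, and it is rational
if $\Pi$ is rational.
\item[(b)] Every factorization of $\Pi$ with $\Psi^{-1}\in\Hinf$ is doubly-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b), which contains Theorem~\ref{thm:CS} after scaling, follows from
Lemmas~\ref{lem:game} and~\ref{lem:outer}.

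For (a), apply Lemma~\ref{lem:scalar} with $\eta=a^2\delta/10$. Since
$(1-|t_k|)I\le I+t_k\Pi\le2I$, there are $F_k$ with $F_k,F_k^{-1}\in\Hinf$ and
$F_k^\sim F_k=I+t_k\Pi$. Define the \emph{stacked factorization}
\begin{equation}\label{eq:stack}
\Psi=\begin{bmatrix}|c_1|^{1/2}F_1\\ \vdots\\ |c_n|^{1/2}F_n\end{bmatrix},\qquad
M=\diag\big(\sgn(c_1)I,\dots,\sgn(c_n)I\big).
\end{equation}
By \eqref{eq:moments},
\[
\Psi^\sim M\Psi=\sum_kc_k(I+t_k\Pi)=\Pi,\qquad
\|\Psi\|_\infty^2\le2\sum_k|c_k|\le C_a\delta^{-p}.
\]
The claims on the number of rows and on rationality are immediate.

Let $A,H,D$ be the blocks of $\Pi$ at time $T$. Those of $I+t_k\Pi$ are $I+t_kA$,
$t_kH$ and $I+t_kD$. Lemma~\ref{lem:outer}, applied to each $(F_k,I)$, gives
\begin{align*}
q_T[x]&=\sum_kc_k\big\langle\big(I+t_kA-t_k^2H^*(I+t_kD)^{-1}H\big)x_T,\,x_T\big\rangle\\
&=\ip{(A-H^*r(D)H)x_T}{x_T}.
\end{align*}
Therefore $q_T[x]-Q_T[x]=\ip{(D^{-1}-r(D))Hx_T}{Hx_T}$. The spectrum of $D$ lies in
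$E_a$, so \eqref{eq:onesided} and the spectral theorem yield
\begin{equation}\label{eq:sandwich}
Q_T[x]\le q_T[x]\le Q_T[x]+\eta\|x\|_T^2 .
\end{equation}
Condition (1) of Definition~\ref{def:dh} follows from the left inequality and
Lemma~\ref{lem:game}(i). If $\Delta_2$ satisfies the inverse-graph IQC and
$x=(\Delta_2u,u)$, then \eqref{eq:gain} and causality give
$\|x\|_T^2\le10a^{-2}\|u\|_T^2$. Condition (2) now follows from the right inequality
and Lemma~\ref{lem:game}(ii).
\end{proof}

The numbers $c_k$ and $t_k$ depend only on $a$ and $\delta$. One choice therefore
serves all multipliers in $\Pa$, in all dimensions.

\section{Stacked factorization \emph{vs} $J$-spectral factorization}\label{sec:lower}

We now show that the loss $\delta$ and the growth $\delta^{-p}$ are both unavoidable.
Take $m=l=1$ and
\begin{equation}\label{eq:family}
\Pi_\nu(j\omega)=\begin{bmatrix}a&j\nu(\omega)\\-j\nu(\omega)&-a\end{bmatrix},
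\end{equation}
where $\nu$ is real, odd and measurable, $a^2+\nu^2\le1$, and $\nu(\omega)$ has a limit
as $\omega\to+\infty$. Then $\Pi_\nu\in\Pa$. These are standard multipliers for a
constant real gain in $[-1,1]$ \citep{MR97}.

Let $b_\pm=(1,\pm1)/\sqrt2$ and $e_\sigma(t)=e^{\sigma t}\one_{(-\infty,0]}(t)$. With
$Q_0$ the form \eqref{eq:Q} of $\Pi_\nu$ at time $0$, put
\[
K_\nu(\sigma,\sigma')=(\sigma+\sigma')\,Q_0(b_+e_\sigma,\,b_-e_{\sigma'}),
\qquad\sigma,\sigma'>0 .
\]
The next lemma holds because Definition~\ref{def:dh} forces the truncated form to stay
close to the ideal one.

\begin{lemma}\label{lem:rigid}
Let $\delta\ge0$. Every $\delta$-doubly-hard factorization of $\Pi_\nu$ satisfies
\[
\size(\Psi,M)\ge|K_\nu(\sigma,\sigma')|
-\frac{5\delta}{a^2}\,\frac{\sigma+\sigma'}{2\sqrt{\sigma\sigma'}}
\qquad\text{for all }\sigma,\sigma'>0 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:rigid}.
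\end{proof}

The kernel $K_\nu$ can be read from a scalar Wiener--Hopf factorization with unbounded
factors. Such factorizations, in particular by powers of $s$ at a jump, are classical
\citep{LS87}.

\begin{lemma}\label{lem:kernel}
Let $\mu_1,\mu_2$ be analytic and zero-free in the right half-plane and real on
$(0,\infty)$. Suppose that $\mu_1^{-1}/(s+1)$ and $\mu_2/(s+1)$ belong to the Hardy
space $\Htwo$, and that $a+j\nu(\omega)=\mu_1(j\omega)\mu_2(-j\omega)$. Then
$K_\nu(\sigma,\sigma')=\mu_1(\sigma)\mu_2(\sigma')$.
\end{lemma}

\begin{proof}
The two-sided Laplace transform of $e_\sigma$ is $1/(\sigma-s)$. Let $\xi\in\Lt$ have
transform $\mu_1(\sigma)/(\mu_1(s)(\sigma-s))$ on $j\R$. The difference of the two
transforms has a removable singularity at $\sigma$ and lies in $\Htwo$. Hence
$\xi=e_\sigma$ up to time $0$. Since $\Pi_\nu b_+=(a+j\nu)b_-$, we have
$\Pi_\nu b_+\xi=b_-\zeta$, where
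\[
\hat\zeta(s)=\frac{\mu_1(\sigma)\mu_2(-s)}{\sigma-s}.
\]
As $\hat\zeta(-s)\in\Htwo$, the signal $\zeta$ vanishes after time $0$. So $b_+\xi$ is
the stationary extension of $b_+e_\sigma$, and
\[
Q_0(b_+e_\sigma,b_-e_{\sigma'})=\ip{\zeta}{e_{\sigma'}}=\hat\zeta(-\sigma')
=\frac{\mu_1(\sigma)\mu_2(\sigma')}{\sigma+\sigma'}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m=l=1$, $0<a<1$ and $0<\delta\le a^2/10$.
\begin{enumerate}
\item[(a)] For $\nu(\omega)=\sqrt{1-a^2}\,\sgn\omega$, every $\delta$-doubly-hard
factorization of $\Pi_\nu\in\Pa$ satisfies
\[
\size(\Psi,M)\ge\frac12\Big(\frac{a^2}{10\,\delta}\Big)^{p}.
\]
\item[(b)] The same bound, with $\frac14$ in place of $\frac12$, holds for some rational
multiplier in $\Pa$, which depends on $\delta$.
\item[(c)] Some multiplier in $\Pa$ is continuous on $j\R\cup\{\infty\}$ and has no
doubly-hard factorization.
\end{enumerate}
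\end{theorem}

\begin{proof}
Put $\alpha=(\arccos a)/\pi\in(0,\frac12)$, so that $p=\alpha/(\frac12-\alpha)$.

(a) Here $a+j\nu(\omega)=e^{j\pi\alpha\sgn\omega}$. Lemma~\ref{lem:kernel} applies with
$\mu_1=s^\alpha$ and $\mu_2=s^{-\alpha}$, and gives $K_\nu(R,1)=R^\alpha$. Choose $R\ge1$
with $R^{1/2-\alpha}=a^2/(10\delta)$. By Lemma~\ref{lem:rigid},
\[
\size(\Psi,M)\ge R^\alpha-\frac{5\delta}{a^2}\sqrt R=\frac12R^\alpha
=\frac12\Big(\frac{a^2}{10\,\delta}\Big)^p .
\]

(b) The rational functions
\begin{equation}\label{eq:rational}
\nu_n(\omega)=\sqrt{1-a^2}\;
\frac{(1+\omega)^{2n}-(1-\omega)^{2n}}{(1+\omega)^{2n}+(1-\omega)^{2n}}
\end{equation}
are admissible in \eqref{eq:family} and converge pointwise to the function $\nu$ of (a).
By dominated convergence, the blocks of $\Pi_{\nu_n}$ converge strongly to those of
$\Pi_\nu$. The inverses $D_n^{-1}$ converge strongly too, since
$D_n^{-1}-D^{-1}=D_n^{-1}(D-D_n)D^{-1}$ and $\|D_n^{-1}\|\le1/a$. Hence
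$K_{\nu_n}(R,1)\to R^\alpha$ for each $R$. With $R$ as in (a), take $n$ such that
$K_{\nu_n}(R,1)\ge\frac34R^\alpha$, and apply Lemma~\ref{lem:rigid}.

(c) Let $h(s)=\log(e^{1/\alpha}+1/s)$. For $\operatorname{Re}s\ge0$ and $s\ne0$ we have
$\operatorname{Re}h\ge1/\alpha$ and $|\operatorname{Im}h|\le\pi/2$. The function
$\varphi(\omega)=2\arg h(j\omega)$ is therefore odd and satisfies
$|\varphi|\le\pi\alpha$. It extends continuously to $\R\cup\{\infty\}$, with value $0$ at
$0$ and at $\infty$. Put $\nu=-a\tan\varphi$. Then
\[
a+j\nu=\frac{a}{\cos\varphi}\,e^{-j\varphi},\qquad a\le\frac a{\cos\varphi}\le1,
\]
so $\Pi_\nu$ is continuous and belongs to $\Pa$. Let $g$ be the spectral factor of
$a/\cos\varphi$, with $g,g^{-1}\in\Hinf$. Since $|h(s)|\le C_a(1+|s|^{-1/4})$,
Lemma~\ref{lem:kernel} applies with $\mu_1=g/h$ and $\mu_2=gh$. Thus
$|K_\nu(1,\sigma')|\to\infty$ as $\sigma'\to0$. By Lemma~\ref{lem:rigid} with $\delta=0$,
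there is no doubly-hard factorization.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together show that the worst case over $\Pa$
of the least size of a $\delta$-doubly-hard factorization has exact order $\delta^{-p}$.

They also add information in the rational case. The multipliers given by
\eqref{eq:rational} have $J$-spectral factorizations \citep{Seiler15}, and these are
doubly-hard. By Lemma~\ref{lem:rigid} with $\delta=0$, and because
$K_{\nu_n}(R,1)\to R^\alpha$ for every $R$, their sizes tend to infinity with $n$. For a
fixed $\delta>0$, the stacked factorizations of the same multipliers are rational and have
sizes bounded independently of $n$.

\section{Comparison between IQC and graph separation results}\label{sec:stab}

\subsection{Stability results}

We say that $(\Psi,M)$ \emph{separates} $\Delta_1$ and $\Delta_2$ if there is
$\epsilon'>0$ such that
\begin{equation}\label{eq:sep}
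q_T[u_1,\Delta_1u_1]\ge0,\qquad
q_T[\Delta_2u_2,u_2]\le-\epsilon'\|(\Delta_2u_2,u_2)\|_T^2
\end{equation}
for all $T>0$ and all $u_1,u_2\in\Le[0,\infty)$. These are the conditions of the graph
separation theorem of \citet{Teel96}, in the form used by \citet[Theorem~3]{CS17}. They
imply that a well-posed loop is stable, and we recall the reason. Given a solution of
\eqref{eq:loop}, let $x=(u_1,\Delta_1u_1)$ and $y=(\Delta_2u_2,u_2)$. Then
$x-y=(r_1,-r_2)$, so \eqref{eq:qbound} and \eqref{eq:sep} give
\[
\epsilon'\|y\|_T^2\le q_T[x]-q_T[y]\le
\size(\Psi,M)\,\|(r_1,r_2)\|_T\,\big(2\|y\|_T+\|(r_1,r_2)\|_T\big).
\]
This bounds $\|y\|_T$ and $\|x\|_T$ by a multiple of $\|(r_1,r_2)\|_T$, uniformly in $T$.

The following result extends \citet[Corollary~2]{CS17} to bounded measurable multipliers.

\begin{corollary}\label{cor:GS}
Let $\Delta_1$ and $\Delta_2$ be bounded and causal, and let $\Pi$ be a multiplier.
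Suppose that:
\begin{enumerate}
\item[(i)] the interconnection \eqref{eq:loop} is well-posed;
\item[(ii)] $\Delta_1$ satisfies the IQC;
\item[(iii)] $\Delta_2$ satisfies the inverse-graph IQC with some margin $\epsilon>0$;
\item[(iv)] $\Pi_{11}\ge0$ and $\Pi_{22}\le0$.
\end{enumerate}
Then there are multipliers arbitrarily close to $\Pi$ in norm that have a factorization
separating $\Delta_1$ and $\Delta_2$. If $\Pi$ is positive-negative, $\Pi$ itself has such
a factorization. In either case the interconnection is stable.
\end{corollary}

\begin{proof}
If $\Pi$ is positive-negative, scale it into some $\Pa$ and apply
Theorem~\ref{thm:main}(a) with $\delta$ smaller than the scaled margin. Since $\Delta_2$ is
bounded and causal, \eqref{eq:sep} follows. The scaling is undone by rescaling $M$.

In general we use a perturbation, as in \citet{CHL12} and \citet{Seiler15}. Let
$\gamma\ge1$ bound the gains of both systems. For $0<\eta\le\epsilon/(2\gamma^4)$, the
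multiplier $\Pi+\eta\diag(\gamma^2I_m,-I_l)$ is positive-negative. It satisfies (ii), and it
satisfies (iii) with margin $\epsilon/2$. The first case applies to it.
\end{proof}

When one system is LTI, Theorem~\ref{thm:MR} imposes no sign condition on $\Pi_{22}$. For
rational multipliers, \citet[Lemma~8 and Theorem~9]{SV18} used stability of a closed loop
to obtain finite-horizon inequalities in this case. Combined with Theorem~\ref{thm:main},
their idea covers all bounded measurable multipliers.

\begin{corollary}\label{cor:MR}
Under the hypotheses of Theorem~\ref{thm:MR}, and for all sufficiently small $\eta>0$, the
multiplier $\bar\Pi=\Pi+\diag(\eta I_m,0)$ has a factorization that separates $\Delta$
and $G$.
\end{corollary}

\begin{proof}
The IQC at $\tau=0$ gives $\Pi_{11}\ge0$. Take $\eta$ with
$\eta\|G\|_\infty^2\le\epsilon/2$, and put
\[
U=\begin{bmatrix}I&G\\0&I\end{bmatrix},\qquad\tilde\Pi=U^\sim\bar\Pi U .
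\]
Then $U,U^{-1}\in\Hinf$, $\tilde\Pi_{11}\ge\eta I$ and
$\tilde\Pi_{22}\le-\frac\epsilon2I$. By Theorem~\ref{thm:MR}, the operators
$(I-G\Delta)^{-1}$ and $\tilde\Delta=\Delta(I-G\Delta)^{-1}$ are causal and bounded. For
$e=v-G\Delta v$ we have
\[
U(e,\tilde\Delta e)=(v,\Delta v),\qquad U(0,u)=(Gu,u).
\]
So $\tilde\Delta$ satisfies the IQC defined by $\tilde\Pi$, and the zero operator satisfies
its inverse-graph IQC with margin $\epsilon/2$. By Theorem~\ref{thm:main}(a), some
factorization $(\tilde\Psi,M)$ of $\tilde\Pi$ separates $\tilde\Delta$ and $0$. The same two
identities, and boundedness of $G$, show that the factorization $(\tilde\Psi U^{-1},M)$ of
$\bar\Pi$ separates $\Delta$ and $G$.
\end{proof}

\subsection{Discussion}

The homotopy result for two nonlinear systems in \citet[Corollary~1]{CS17} requires the two
constraints for $\tau\Delta_1$ and $\tau\Delta_2$, for all $\tau\in[0,1]$. At $\tau=0$ this
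forces condition (iv) of Corollary~\ref{cor:GS}. Graph separation therefore recovers that
result for every bounded measurable multiplier, and it needs well-posedness only at
$\tau=1$. Well-posedness along the path has been weakened by other means by
\citet{Freeman22}, and removed under incremental hypotheses by \citet{CKFS24}.

The stability conclusion of Corollary~\ref{cor:GS} can also be obtained directly from the
forms $Q_T$ of Lemma~\ref{lem:game}. What Theorem~\ref{thm:main} adds is a certificate of
the standard kind, namely a stable LTI filter followed by a constant quadratic supply rate.
Corollary~\ref{cor:MR} is a converse statement: its proof uses the IQC theorem, so it is
not a new proof of that theorem. Finally, the filter has finitely many outputs, but it
cannot be rational unless the multiplier is.

\section{Conclusion}

Every bounded measurable positive-negative multiplier has a stable factorization that is
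doubly-hard up to an arbitrarily small loss of margin. The factorization is built from
spectral factors of positive definite multipliers only. The loss cannot be removed in
general, and over the class $\Pa$ the worst-case size needed for a loss $\delta$ has exact
order $\delta^{-\arccos a/\arcsin a}$. Rationality is therefore not needed to recover IQC
stability results for two bounded causal systems from graph separation. We do not know the
least number of rows needed for a given $\delta$.

\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Fix an integer $N\ge2$, to be chosen at the end, and put
\[
\rho=1-\frac1N,\qquad\beta=\arcsin a,\qquad\beta_N=\arcsin(\rho a),\qquad
\theta=\frac1{\cosh(N\beta_N)} .
\]
Let $\Omega=\{z\in\C:\rho^2z^2\notin[1,\infty)\}$.

\medskip\noindent\emph{Step 1: a function of Chebyshev type.}
The principal branch of $\artanh\tau$ is odd and analytic where $\tau^2\notin[1,\infty)$,
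and its imaginary part lies in $(-\pi/2,\pi/2)$. So $\cos(N\artanh\tau)$ is an analytic
function of $\tau^2\in\C\setminus[1,\infty)$, with modulus at most $e^{N\pi/2}$. Define
\[
g(z)=\theta\cos(N\artanh\tau),\qquad\tau^2=\frac{\rho^2(z^2-a^2)}{1-\rho^2a^2}.
\]
We have $\tau^2\in[1,\infty)$ exactly when $z\notin\Omega$. Hence $g$ is analytic on
$\Omega$, and $|g|\le\theta e^{N\pi/2}$ there. At $z=0$ we have $\tau=\pm j\tan\beta_N$,
so $g(0)=1$. For $x\in E_a$ we have $\tau^2\in[0,1)$, so $g(x)\in[-\theta,\theta]$.

We also need the damping factor $\psi(z)=2/(1+\sqrt{1-\rho^2z^2})$, with the principal
square root. On $\Omega$ the root $\kappa=\sqrt{1-\rho^2z^2}$ has positive real part, and
$|\rho z|^2=|1-\kappa||1+\kappa|\le|1+\kappa|^2$. Thus $|\psi|\le2$ and
$|z\psi(z)|\le2/\rho\le4$ on $\Omega$. Moreover $\psi(0)=1$, and $1\le\psi\le2$ on $[-1,1]$.

\medskip\noindent\emph{Step 2: a linear functional.}
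For $y\notin[-\rho,\rho]$ the point $z=-1/y$ lies in $\Omega$. Define
\[
h(y)=\psi(z)^3\Big(z^2g(z)+\frac{2\theta}az^3\Big),\qquad z=-1/y .
\]
This function is analytic off $[-\rho,\rho]$, satisfies $h(\bar y)=\overline{h(y)}$, and
equals $y^{-2}+O(y^{-3})$ at infinity. By Step 1,
\[
|h|\le32\,\theta e^{N\pi/2}+\frac{128\,\theta}a\le B:=\frac{160\,\theta}a\,e^{N\pi/2}.
\]
For $f$ analytic near $[-\rho,\rho]$, let
\[
\Lambda(f)=\frac1{2\pi j}\oint f(y)h(y)\,dy ,
\]
where the contour runs once counterclockwise around the segment and close to it. The
expansion of $h$ at infinity gives $\Lambda(1)=0$ and $\Lambda(y)=1$, and shows that
$\Lambda$ is real on real polynomials. Shrinking the contour to the segment, so that its
length tends to $4\rho<2\pi$, gives
\begin{equation}\label{eq:Lambda}
|\Lambda(f)|\le B\max_{[-\rho,\rho]}|f| .
\end{equation}

Let $x\in E_a$ and $y_0=-1/x$, so that $|y_0|\ge1>\rho$. Cauchy's formula for the exterior
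of the contour gives
\[
\Lambda\Big(\frac1{1+xy}\Big)=\Lambda\Big(\frac{y_0}{y_0-y}\Big)=y_0h(y_0)
=-\psi(x)^3\Big(xg(x)+\frac{2\theta}ax^2\Big).
\]
Now put
\[
f_x(y)=\frac{y^2}{1+xy}=\frac1{x^2}\Big(\frac1{1+xy}-1+xy\Big).
\]
Since $|g(x)/x|\le\theta/a$ and $1\le\psi(x)^3\le8$, we obtain
\begin{equation}\label{eq:err}
\frac1x-\Lambda(f_x)=\psi(x)^3\Big(\frac{g(x)}x+\frac{2\theta}a\Big)
\in\Big[\frac\theta a,\frac{24\,\theta}a\Big].
\end{equation}

\medskip\noindent\emph{Step 3: discretization.}
Let $d=5N^2$. By \eqref{eq:Lambda} and the separation theorem, the vector
$B^{-1}(\Lambda(1),\Lambda(y),\dots,\Lambda(y^d))$ lies in the convex hull of the compact
set $\{\pm(1,t,\dots,t^d):|t|\le\rho\}$. By Carath\'eodory's theorem there are $n\le d+2$
points $t_k\in[-\rho,\rho]$ and nonzero real numbers $c_k$ such that $\sum_k|c_k|\le B$ and
$\Lambda(f)=\sum_kc_kf(t_k)$ for all polynomials $f$ of degree at most $d$. In particular
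$\sum_kc_k=0$ and $\sum_kc_kt_k=1$.

For $x\in E_a$, the Taylor polynomial of $f_x$ of degree $d$ at $y=0$ differs from $f_x$ on
$[-\rho,\rho]$ by at most $\rho^{d+1}/(1-\rho)\le Ne^{-5N}$. Since
$r(x)=\sum_kc_kf_x(t_k)$, it follows that
\[
|\Lambda(f_x)-r(x)|\le2BNe^{-5N}=320\,Ne^{-(5-\pi/2)N}\,\frac\theta a\le\frac\theta a .
\]
The last inequality holds because $320\,Ne^{-(5-\pi/2)N}$ is below $0.7$ at $N=2$ and
decreases thereafter. With \eqref{eq:err} this gives
\[
0\le\frac1x-r(x)\le\frac{25\,\theta}a\qquad\text{for }x\in E_a .
\]

\medskip\noindent\emph{Step 4: choice of $N$.}
The mean value theorem gives $\beta-\beta_N\le(\tan\beta)/N$. Hence
$\theta\le\theta_0e^{-N\beta}$ with $\theta_0=2e^{\tan\beta}$. Take the least integer
$N\ge2$ for which $25\,\theta_0e^{-N\beta}\le a\eta$. Then \eqref{eq:onesided} holds, and
$e^{N\beta}\le C_a/\eta$. Since $p=(\pi/2-\beta)/\beta$,
\[
\sum_k|c_k|\le B\le\frac{160\,\theta_0}a\,e^{N(\pi/2-\beta)}\le C_a\eta^{-p},
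\qquad n\le5N^2+2\le C_a\big(1+\log(1/\eta)\big)^2 .
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Write $\Pi=\Pi_\nu$. By time invariance, Definition~\ref{def:dh} and Lemma~\ref{lem:game}
may be used with any initial time.

\medskip\noindent\emph{Step 1: if $x\in\Lt[0,L]$ and $Q_t[x]\ge0$ for all $t\in[0,L]$, then
$q_L[x]\ge0$.}

Write $x=(v,w)$. For $u\in\Le[0,\infty)$, let $\tau(u)$ be the largest $t\in[0,L]$ with
$u_t=v_t$. Let $x^\circ$ be the stationary extension of $x$ from time $\tau(u)$, and define
$\Delta_1u$ to be its second component.

Suppose that $u_t=u'_t$. Then either $\tau(u)=\tau(u')$, and the two outputs coincide, or
both times are at least $t$, and both outputs equal $w$ up to time $t$. So $\Delta_1$ is
causal. For $u\in\Lt[0,\infty)$ we have $(u,\Delta_1u)=x^\circ+(f,0)$ with
$f\in\Lt[\tau(u),\infty)$. By \eqref{eq:square},
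\[
\ip{(u,\Delta_1u)}{\Pi(u,\Delta_1u)}=Q_{\tau(u)}[x]+a\|f\|^2\ge0 .
\]
Thus $\Delta_1$ is bounded, by \eqref{eq:gain}, and satisfies the IQC. Since $\Delta_1v=w$ on
$[0,L]$, condition (1) of Definition~\ref{def:dh} gives $q_L[x]\ge0$.

\medskip\noindent\emph{Step 2: for all $x\in\Lt(-\infty,0]$,}
\begin{equation}\label{eq:lowerq}
q_0[x]\ge Q_0[x]-\frac{4\delta}{a^2}\|x\|^2 .
\end{equation}

By continuity and homogeneity we may assume that $\|x\|=1$ and that $x$ is supported in
$[-L,0]$ with $L\ge1$. We add an early pulse that keeps $Q_t$ nonnegative, and a late pulse
that uses up the surplus. Fix $\eta>0$ and define $\lambda,\gamma>0$ by
\[
\lambda=\frac2a,\qquad a\gamma^2=a\lambda^2-Q_0[x]+\eta .
\]
Since $|Q_0[x]|\le2/a$, we have $a\gamma^2\ge2/a+\eta$. For integers $k>L$ put
\[
y_k=\big(\gamma\one_{[-k-1,-k]},\,0\big),\qquad
z_k=\big(0,\,\sqrt{2k}\cos(\omega_kt)\one_{[-1/k,0]}\big),\qquad
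x^k=y_k+x+\lambda z_k .
\]
Here $\omega_k$ is a positive integer multiple of $2\pi k$, so $\|z_k\|=1$. Below, $o(1)$
refers to $k\to\infty$ and is uniform in $t$ on the stated range.

\smallskip\emph{The late pulse.} For $f\in\Lt$, dominated convergence gives
\[
\big\|(\Pi-\Pi(\pm j\infty))(e^{\pm j\omega t}f)\big\|\to0\qquad\text{as }\omega\to+\infty,
\]
where the operators are extended to complex signals. The convergence is uniform for $f$ in a
compact subset of $\Lt$, such as $\{(0,\one_{[-1/k,t]}):-1/k\le t\le0\}$ for fixed $k$.
Constant matrices do not enlarge supports. We can therefore choose $\omega_k$ so large that,
for every $t\le0$, the part of $\Pi(z_k)_t$ after time $t$ has norm at most $1/k$. By
\eqref{eq:Q},
\begin{equation}\label{eq:late}
Q_t[z_k]=-a\|z_k\|_t^2+o(1)\ge-a+o(1),\qquad t\le0 .
\end{equation}

\smallskip\emph{The early pulse.} The signals $\Pi y_k$ are translates to the left of one
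element of $\Lt$, so their norms on $[-L,\infty)$ tend to zero. Also
$\ip{y_k}{\Pi y_k}=a\gamma^2$. By \eqref{eq:Q},
\begin{equation}\label{eq:early}
Q_t[x^k]=a\gamma^2+Q_t[x+\lambda z_k]+o(1),\qquad-L\le t\le0 .
\end{equation}

\smallskip\emph{The hypothesis of Step 1.} For $t\le-L$ we have $Q_t[x^k]=Q_t[y_k]\ge0$, by
Lemma~\ref{lem:game}(i) with $\Delta_1=0$. For $-L\le t\le-1/k$ we have
$Q_t[x+\lambda z_k]=Q_t[x]\ge-2/a$, so \eqref{eq:early} gives $Q_t[x^k]\ge\eta+o(1)$.

Now let $-1/k\le t\le0$. Write $f^{(t)}$ for the restriction of $f(\cdot+t)$ to
$(-\infty,0]$, so that $Q_t(f_1,f_2)=Q_0(f_1^{(t)},f_2^{(t)})$. Continuity of translation
gives $\|x^{(t)}-x\|=o(1)$. The signals $z_k^{(t)}$ have norm at most one and are supported in
$[-1/k,0]$, so their inner products with any fixed element of $\Lt$ are $o(1)$. Since $Q_0$ is
bounded, it follows that $Q_t[x]=Q_0[x]+o(1)$ and $Q_t(x,z_k)=o(1)$. With \eqref{eq:late} and
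\eqref{eq:early},
\[
Q_t[x^k]\ge a\gamma^2+Q_0[x]-a\lambda^2+o(1)=\eta+o(1).
\]
For large $k$ we therefore have $Q_t[x^k]\ge0$ for all $t\le0$, and Step 1 gives
$q_0[x^k]\ge0$.

\smallskip\emph{Expansion of $q_0[x^k]$.} Because $\Psi^\sim M\Psi=\Pi$, we have
$q_0[y_k]\to a\gamma^2$. The norm of $\Psi y_k$ on $[-L,0]$ and the norm of $\Psi x$ on
$[-1/k,0]$ both tend to zero. By causality of $\Psi$, all cross terms are therefore $o(1)$.
The zero operator satisfies the inverse-graph IQC with margin $a$, so condition (2) of
Definition~\ref{def:dh} gives $q_0[z_k]\le-(a-\delta)$. Hence
\[
0\le a\gamma^2+q_0[x]-\lambda^2(a-\delta)+o(1)=q_0[x]-Q_0[x]+\lambda^2\delta+\eta+o(1).
\]
Letting $k\to\infty$ and then $\eta\to0$ proves \eqref{eq:lowerq}.

\medskip\noindent\emph{Step 3: a two-sided estimate.}
By \eqref{eq:lowerq}, the symmetric form
\[
\Gamma(x,y)=q_0(x,y)-Q_0(x,y)+\frac{4\delta}{a^2}\ip xy
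\]
is positive semidefinite on $\Lt(-\infty,0]$. Let $u\in\Lt(-\infty,0]$ be scalar with bounded
support. A constant gain $c\in(-1,1)$ satisfies the inverse-graph IQC with margin $a(1-c^2)$,
so $q_0[cu,u]\le\delta\|u\|^2$. Letting $c\to\pm1$ gives $q_0[b_\pm u]\le\frac\delta2\|u\|^2$.
The gains $\pm1$ satisfy the IQC, so $Q_0[b_\pm u]\ge0$ by Lemma~\ref{lem:game}(i). Thus
$\Gamma[b_\pm u]\le5\delta a^{-2}\|u\|^2$, and by continuity this holds for all
$u\in\Lt(-\infty,0]$. Since $b_+^\top b_-=0$, the Cauchy--Schwarz inequality for $\Gamma$ yields
\begin{equation}\label{eq:two}
\big|q_0(b_+e_\sigma,b_-e_{\sigma'})-Q_0(b_+e_\sigma,b_-e_{\sigma'})\big|
\le\frac{5\delta}{a^2}\|e_\sigma\|\|e_{\sigma'}\|
=\frac{5\delta}{a^2}\,\frac1{2\sqrt{\sigma\sigma'}} .
\end{equation}

\medskip\noindent\emph{Step 4: exponential inputs.}
The function $(\Psi(s)-\Psi(\sigma))/(\sigma-s)$ lies in $\Htwo$. Hence the response of $\Psi$
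to $b_\pm e_\sigma$ equals $\Psi(\sigma)b_\pm e_\sigma$ up to time $0$. It follows that
\[
(\sigma+\sigma')\,|q_0(b_+e_\sigma,b_-e_{\sigma'})|
=|b_+^\top\Psi(\sigma)^\top M\Psi(\sigma')b_-|\le\size(\Psi,M).
\]
Multiplying \eqref{eq:two} by $\sigma+\sigma'$ now proves the lemma.\qed

\end{document}
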